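# Over-the-Air Decentralized Federated Learning at a Linear Rate Set by the SNR Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized federated learning (FL) of a smooth and strongly convex loss with over-the-air computation (AirComp). The convergence bound of Shi, Zhou and Shi for this problem has an error floor of order $1/s$, where $s$ is the signal-to-noise ratio (SNR), and their algorithm uses additional error-free links. We give a coded algorithm that converges linearly to the exact solution with the same power and bandwidth and with every link noisy. If the loss is twice differentiable at its minimizer, our bound on the expected optimality gap eventually contracts by a factor $O((1+d^{-1}\log^2 s)/s)$ per iteration at high SNR, where $d$ is the model dimension. This factor does not depend on the condition number, the data size, the number of devices or the topology. For almost sure convergence, the optimal factor on every static network equals that of computing a single average, and its worst case over networks lies between $1/(1+4s)$ and $1.43/s$. Without the differentiability condition, no topology-independent factor is possible.

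## I. Introduction

In decentralized FL, devices train a common model by communicating with their neighbors. AirComp lets a device receive the sum of its neighbors' signals in one transmission block [2], [3], but channel noise then enters every iteration. Shi, Zhou and Shi [1] combined AirComp with gradient tracking and variance reduction. Their main theorem states that, for a constant $c$ and some $\rho\in(0,1)$,

$$
\mathbb E[F(\boldsymbol\theta_i^t)]-F(\boldsymbol\theta^\natural)\le \frac{cL}{2}\rho^t+\frac{N}{2(N-1)}\frac{LB^2}{s}\sum_{\tau=1}^t\rho^{t-\tau},\qquad s=\frac{\gamma^2P}{d\sigma^2}. \tag{1}
$$

Here $B$ is an assumed bound on all iterates, and the other symbols are defined below. For $t\ge1$ this bound never falls below $LB^2/(2s)$. It also requires that the gradient trackers be exchanged without error.

Other work removes the floor by attenuating the noise over time, which gives polynomial rates [4]–[7]. In particular, Zhao and Liu [7] obtain mean-square error $O(1/t)$; see [8] for a recent survey. Over error-free digital links, quantized first-order methods converge linearly [9], and quantized or compressed Newton methods weaken the dependence on conditioning [10], [11]. Tree codes simulate digital protocols over noisy point-to-point links [12], [13] and have been applied to consensus over erasure channels [14]. Such simulations inherit the rate of the simulated protocol, and their general guarantees lose a factor that grows with the degree. To our knowledge, the best contraction factor for learning over a noisy AirComp network has not been identified.

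We show that $1/s$, which sets the floor in (1), is the order of the optimal topology-independent contraction factor. Theorem 1 replaces (1) by two bounds without a floor. The first needs only smoothness and strong convexity. The second also needs a Hessian at the minimizer, and its factor depends only on $s$ and $d$. Theorem 2 characterizes the optimal factor among all schemes. Theorem 3 shows that the extra assumption cannot be dropped.

Several tools come from earlier work:

- lattice codes for adding over the air [15], and modular quantization [16];
- reduction and broadcast on a spanning tree (see [17]);
- Schulman's backtracking argument [12], and linear time-invariant tree codes [14];
- pointer chasing [18] and its representation by crossing curves [19].

The main difficulty is that decoding errors occur infinitely often. To obtain a universal rate in expectation, each error must cost an amount of progress that does not depend on the loss or the graph.

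*Notations.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\lfloor\cdot\rceil$ for entrywise rounding, and $\mathbb F_p$ for the integers modulo a prime $p$. Logarithms are natural unless marked. Constants in $O_s(\cdot)$ depend only on $s$.

## II. System Model and Problem Formulation

### A. System Model

There are $N\ge2$ devices on a known undirected graph $\mathcal G$, with neighbor sets $\mathcal N_i$ and diameter $D$. They seek the minimizer $\boldsymbol\theta^\natural\in\mathbb R^d$ of

$$
F(\boldsymbol\theta)=\frac1N\sum_{i=1}^N f_i(\boldsymbol\theta).
$$

Each $f_i$ is an average of at most $M$ differentiable sample losses held by device $i$. The devices know the strong convexity and smoothness constants $\mu$ and $L$ of $F$, and a bound $B$ on $\|\boldsymbol\theta^\natural\|$. Let $\kappa=L/\mu$.

### B. Safeguarded Newton Method with Modular Gradients

We first describe the optimizer as if sums were delivered without error. Fix $\delta$ such that $1/\delta\ge5$ is an integer, and fix an integer $Q$ such that

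$$
q=\frac{560Nd\kappa}{Q}\le\frac15 .
$$

Put $J=(\lceil\kappa\rceil+d+1)/\delta$.

A *query* is a pair $(\mathbf v,r)$ with $r>0$, and its quantization step is $\Delta=16NLr/Q$. The *reply* of device $i$ is $\lfloor\nabla f_i(\mathbf v)/\Delta\rceil\bmod Q$. The *correct answer* is the sum of the replies modulo $Q$. An answer $\mathbf a$, represented in $[-Q/2,Q/2)^d$, gives the gradient estimate $\mathbf g(\mathbf v,r)=\Delta\mathbf a/N$.

**Algorithm 1.** Start with $\mathbf u=\boldsymbol\theta=\mathbf 0$ and $r=B/2$. In epoch $n=1,2,\dots$, put $R_n=2^{-n}B$ and do the following.

1. Repeat $\lceil\kappa\rceil$ times: $\mathbf u\leftarrow\mathbf u-\mathbf g(\mathbf u,2R_n)/L$.
2. If $\|\boldsymbol\theta-\mathbf u\|>2R_n$, *reset* $(\boldsymbol\theta,r)\leftarrow(\mathbf u,R_n)$.
3. Using $d+1$ queries, form the matrix $\hat{\mathbf H}$ whose $j$-th column is $[\mathbf g(\boldsymbol\theta+r\mathbf e_j,r)-\mathbf g(\boldsymbol\theta,r)]/r$.
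4. Repeat $(1-\delta)J$ times: query $(\boldsymbol\theta,r)$. If $\hat{\mathbf H}$ is invertible and $\boldsymbol\xi=-\hat{\mathbf H}^{-1}\mathbf g(\boldsymbol\theta,r)$ has norm at most $2r$, set $\boldsymbol\theta\leftarrow\boldsymbol\theta+\boldsymbol\xi$. In every case set $r\leftarrow qr$.

Each epoch uses $J$ queries. Algorithm 1 can be run on any finite list of answers, correct or not, and the list determines the next query.

The *$k$-th output* of a list is defined as follows. Run Algorithm 1 until the list is exhausted, skipping step 2 in all epochs $n>k/(2J)$. Then project $\boldsymbol\theta$ onto the ball of radius $B$ about the origin. Skipping the recent resets prevents one wrong answer from destroying the accuracy already reached.

### C. Communication Model

*1) Scheduling.* We use the interference-free schedule of [1]. In each consensus iteration, every device is the receiver in one block of $d$ channel uses and observes

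$$
\mathbf y_i^t=\sum_{j\in\mathcal N_i}h_{ij}^t\mathbf x_{ij}^t+\mathbf z_i^t,\qquad \mathbb E\|\mathbf x_{ij}^t\|^2\le P .
$$

The noise vectors are independent $\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I_d)$. As in [1], the channel coefficients are known, and $|h_{ij}^t|\ge\gamma$ on every edge. There are no other links.

A *scheme* is any set of measurable rules for forming signals and local models $\boldsymbol\theta_i^t$ from local data, channel coefficients, shared randomness and received signals. Signals sent in iteration $t$ may depend on receptions before iteration $t$.

*2) Transmission.* A *packet* is an element $\alpha\in\mathbb F_p$. Fix positive integers $w,\nu$, put $\ell=2dw$, and fix $\mathbf c\in\mathbb F_p^\ell$. The codeword of $\alpha$ is

$$
\phi(\alpha)=\alpha\mathbf c/p \bmod 1\ \in[-\tfrac12,\tfrac12)^\ell .
$$

A transmitter splits it into $w$ vectors in $\mathbb C^d$, multiplies each by $\sqrt{2P/d}\,\gamma/h_{ij}^t$, and sends each $\nu$ times. Every block then has energy at most $P$. We call these $w\nu$ iterations a *slot*.

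After averaging and rescaling, the receiver has the sum of the codewords plus real Gaussian noise of variance $1/(4\nu s)$ per entry. Modulo 1, the sum of the codewords is the codeword of the sum. The receiver decodes to the nearest codeword on the torus $\mathbb R^\ell/\mathbb Z^\ell$.

To add $K$ packets per device over the whole network, we use a breadth-first spanning tree. A device at depth $h$ sends the $j$-th partial sum of its subtree to its parent in slot $j+D-h$, so siblings transmit simultaneously. The totals are then pipelined down the tree. This takes at most $2(K+D)$ slots, and each of the $K$ sums involves at most $2N$ receptions. A sum is *corrupted* if some device obtains a wrong value for it.

### D. AirComp-Based Newton Algorithm

Let $K$ be a multiple of $d/\delta$, let $p\ge2N$ satisfy $p^\delta\ge8$, and take

$$
Q=\lfloor p/N\rfloor^{(1-3\delta)K/d}.
$$

A reply consists of $(1-3\delta)K$ digits in base $\lfloor p/N\rfloor$. A *message* in $\mathbb F_p^{(1-2\delta)K}$ contains these digits, a flag in $\{0,1\}$, and zero padding. When $N$ messages are added, no entry wraps around modulo $p$.

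Any sequence of vectors $\mathbf m_1,\dots,\mathbf m_k\in\mathbb F_p^{(1-2\delta)K}$ defines a *stack*. Start with the empty stack and take $j=1,\dots,k$ in order:

- If the flag entry of $\mathbf m_j$ is nonzero, remove the top entry, if there is one.
- Otherwise read the digit entries as integers in $[0,p)$, combine them in base $\lfloor p/N\rfloor$, reduce modulo $Q$, and push this answer with label $j$.

A stack is read as a list of answers from the bottom up. The matrices $\mathbf G_0,\mathbf G_1,\dots\in\mathbb F_p^{K\times(1-2\delta)K}$ below are supplied by Lemma 2.

**Algorithm 2.** Device $i$ starts with the empty stack $\mathcal S_{i,0}$ and the model $\mathbf 0$. In stage $k=1,2,\dots$ it does the following.

1. Compute the reply to the query determined by $\mathcal S_{i,k-1}$. This takes $M$ iterations, with at most one sample gradient in each.
2. Set the flag to 1 exactly when $\mathcal S_{i,k-1}$ has an entry, with label $j$ say, such that the part of the stack below it differs from $\mathcal S_{i,j-1}$. Form the message $\mathbf m_{i,k}$.
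3. Contribute the $K$ packets $\sum_{j\le k}\mathbf G_{k-j}\mathbf m_{i,j}$ to the network-wide addition.
4. Estimate the whole sequence $(\sum_{i'}\mathbf m_{i',j})_{j\le k}$ by minimum Hamming distance decoding of the $Kk$ sums received so far. Let $\mathcal S_{i,k}$ be the stack of this estimate.
5. Use the $k$-th output of $\mathcal S_{i,k}$ as the local model until the next stage ends.

## III. Convergence Analysis

**Assumption 1.** The global loss $F$ is $\mu$-strongly convex and $L$-smooth.

**Assumption 2.** The graph $\mathcal G$ is connected.

**Assumption 3.** The solution satisfies $\|\boldsymbol\theta^\natural\|\le B$.

**Assumption 4.** The gradient $\nabla F$ is differentiable at $\boldsymbol\theta^\natural$.

In [1], Assumption 1 is imposed on every $f_i$, and the bound $B$ is imposed on every iterate. Assumption 4 is additional. It holds for the regularized logistic loss used in [1].

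Assumption 4 is also generic. Under Assumption 1, it holds for $F(\boldsymbol\theta)-\mathbf v^\top\boldsymbol\theta$ for almost every $\mathbf v$. Indeed, the Lipschitz map $\nabla F$ is differentiable outside a null set by Rademacher's theorem, and it maps null sets to null sets. The algorithm does not need to know whether Assumption 4 holds.

**Theorem 1.** *Let Assumptions 1–3 hold. For any $s>0$ and $d\ge1$, put*

$$
\Gamma=\lceil\log(256+s)\rceil,\qquad \lambda=1+\frac{224\,\Gamma^2}{d},\qquad \rho=\Big(1+\frac{s}{2^{16}\lambda}\Big)^{-1}.
$$

*With the parameters in Appendix A, Algorithm 2 satisfies the following for every device $i$ and every $t\ge0$.*

*(a) For a constant $\tau_0=O_s\big((\kappa+d)\,d\,(D+M)\log(NdM\kappa)\big)$,*

$$
\mathbb E[F(\boldsymbol\theta_i^t)]-F(\boldsymbol\theta^\natural)\le 73LB^2e^{-t/\tau_0}.
$$

*(b) If Assumption 4 also holds, then for a finite deterministic $t_0$,*

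$$
\mathbb E[F(\boldsymbol\theta_i^t)]-F(\boldsymbol\theta^\natural)\le 8LB^2\rho^{\,t-t_0}.
$$

*If the Hessian of $F$ is $L_2$-Lipschitz, then for fixed $s$ the delay $t_0$ is polynomial in $\tau_0$ and $\log(2+L_2B/\mu)$.*

*Proof.* See Appendix A. ∎

In part (b), the quantities $\kappa,M,N$ and $\mathcal G$ affect only the delay. This is consistent with the $\sqrt\kappa$ lower bounds for first-order methods [20], whose hard instances have dimension growing with $t$.

To discuss optimality, say that a scheme *achieves* a factor $\rho$ on a class of problems if

$$
\rho^{-t}\big(F(\boldsymbol\theta_i^t)-F(\boldsymbol\theta^\natural)\big)\to0\quad\text{in probability}
$$

for every problem in the class and every $i$. For a connected network with time-invariant coefficients, let $\rho^\star$ be the infimum of the factors achievable under Assumptions 1–4.

We compare $\rho^\star$ with the cost of one average. Give the devices independent uniform inputs $\mathbf a_i\in[0,1)^d$. Let $\rho_{\rm av}$ be the infimum of the $\rho\in(0,1)$ for which some sequence of schemes, with durations $\tau\to\infty$, lets all devices estimate $\sum_i\mathbf a_i$ within distance $\rho^{\tau/2}$ with probability tending to one. For these schemes, the expectation in the power constraint includes the inputs.

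**Theorem 2.** *Consider a connected network with time-invariant coefficients.*

*(a) For all $\mu,L,B,M$ we have $\rho^\star=\rho_{\rm av}$. Every larger factor is achieved almost surely, with at most one sample gradient per device and iteration.*

*(b) We have $\rho^\star\le \pi e/(6s)$. On the complete graph, $\rho^\star\le(\pi e/(6s))^2$.*

*(c) Suppose $|h_{ij}|=\gamma$ on every edge. Then $\rho^\star\ge(1+|\mathcal N_i|^2s)^{-2}$ for every $i$. If $\mathcal G$ consists of a hub with $n$ paths of two edges attached to it, then*

$$
\rho^\star\ge(1+4s)^{-2n/(2n-1)}.
$$

*Proof.* See Appendix B. ∎

Letting $n\to\infty$ gives

$$
\frac1{1+4s}\ \le\ \sup_{\text{networks}}\rho^\star\ \le\ \frac{1.43}{s}.
$$

By Markov's inequality, a bound of the form in Theorem 1(b) that holds on all networks must have $\rho\ge1/(1+4s)$. Theorem 1(b) is therefore optimal up to a factor $O(\lambda)$ in the SNR. This factor is an absolute constant when $d\ge\Gamma^2$ or $s\le1$.

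**Theorem 3.** *Let $\mathcal G$ be a path with $N\ge5$ devices, let $h_{ij}^t=\gamma$, and let $d=M=B=1$. Suppose a scheme achieves $\rho$ on all problems that satisfy Assumption 3 and in which every $f_i$ is $\frac12$-strongly convex and $\frac32$-smooth. Then, for an absolute constant $C$,*

$$
\log\frac1\rho\le\frac{C\log^2\chi}{N},\qquad \chi=\lceil N(1+\log(1+4s))\rceil .
$$

*Proof.* See Appendix C. ∎

Thus, without Assumption 4, the best factor tends to one as the path grows, at every fixed SNR. On this class Theorem 1(a) gives $\tau_0=O_s(N\log N)$, which is optimal up to logarithmic factors.

## IV. Conclusions

Channel noise does not force an error floor in AirComp-based decentralized FL. For losses with a Hessian at the minimizer, learning is asymptotically as fast as computing one average, and the worst-case optimal factor is of order $1/s$ at high SNR.

These results are information-theoretic, and we report no experiments. The graph is fixed and known, decoding is by exhaustive search, and the delay $t_0$ and the constants in Theorem 1 are large. We have not determined whether the term $\Gamma^2/d$ is needed for convergence in expectation.

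## Appendix A: Proof of Theorem 1

We prove two deterministic lemmas and then average over the noise. Put $\omega=8N\sqrt d\,\kappa/Q$, so that $q=70\sqrt d\,\omega$.

Under Assumption 4, let $\mathbf H$ be the derivative of $\nabla F$ at $\boldsymbol\theta^\natural$. Strong convexity gives $\|\mathbf H\mathbf v\|\ge\mu\|\mathbf v\|$ for all $\mathbf v$. Choose $r_0>0$ such that

$$
\|\nabla F(\mathbf v)-\mathbf H(\mathbf v-\boldsymbol\theta^\natural)\|\le\omega\mu\|\mathbf v-\boldsymbol\theta^\natural\|\quad\text{whenever }\|\mathbf v-\boldsymbol\theta^\natural\|\le4r_0, \tag{2}
$$

and set

$$
n_0=\max\{1,\lceil\log_2(B/r_0)\rceil\},\qquad n_1=\lceil n_0J\log_2(1/q)\rceil+2,\qquad k_0=2Jn_1 .
$$

**Lemma 1.** *Let $b\ge0$. Suppose a list shares a prefix of length at least $k-b$ with the sequence of correct answers of Algorithm 1. Its $k$-th output $\mathbf o$ satisfies*

$$
\|\mathbf o-\boldsymbol\theta^\natural\|\le12B\,2^{-(k-2b)/(2J)}. \tag{3}
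$$

*Under Assumption 4, it also satisfies*

$$
\|\mathbf o-\boldsymbol\theta^\natural\|\le4B\,q^{(1-\delta)(k-k_0-2b)}. \tag{4}
$$

*Proof.* Steps 1–4 concern the run with correct answers.

*Step 1: accuracy of queries.* Suppose $\|\mathbf v-\boldsymbol\theta^\natural\|\le4r$. Then $\|\nabla F(\mathbf v)\|\le4Lr$. Each entry of $\sum_i\lfloor\nabla f_i(\mathbf v)/\Delta\rceil$ therefore has magnitude at most $Q/4+N/2<Q/2$. Reduction modulo $Q$ loses nothing, and

$$
\|\mathbf g(\mathbf v,r)-\nabla F(\mathbf v)\|\le\Delta\sqrt d/2=\omega\mu r. \tag{5}
$$

*Step 2: the safeguard.* The map $\mathbf u\mapsto\mathbf u-\nabla F(\mathbf u)/L$ is a $(1-1/\kappa)$-contraction. Suppose epoch $n$ starts with $\|\mathbf u-\boldsymbol\theta^\natural\|\le2R_n$, as epoch 1 does. By (5) and induction, the error after $j$ gradient steps is at most $2R_n((1-1/\kappa)^j+\omega)$. Since $e^{-1}+\omega<1/2$, we have $\|\mathbf u-\boldsymbol\theta^\natural\|\le R_n$ at the reset test of every epoch $n$.

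The radius $r$ shrinks by a factor of at least two between tests. Hence, just after the test,

$$
\|\boldsymbol\theta-\boldsymbol\theta^\natural\|\le3R_n,\qquad r\le R_n, \tag{6}
$$

and a reset never decreases $r$.

*Step 3: locking.* Let Assumption 4 hold. If $r\le r_0$ and $\|\mathbf v-\boldsymbol\theta^\natural\|\le4r$, then (2) and (5) give

$$
\|\mathbf g(\mathbf v,r)-\mathbf H(\mathbf v-\boldsymbol\theta^\natural)\|\le5\omega\mu r .
$$

So if $\hat{\mathbf H}$ is formed when $r\le r_0$ and $\|\boldsymbol\theta-\boldsymbol\theta^\natural\|\le3r$, then

$$
\|\hat{\mathbf H}-\mathbf H\|\le10\sqrt d\,\omega\mu\le\mu/2,\qquad\|\hat{\mathbf H}^{-1}\|\le2/\mu .
$$

Call such a matrix *accurate*. With an accurate matrix, $r\le r_0$ and $\|\boldsymbol\theta-\boldsymbol\theta^\natural\|\le3r$, the proposed Newton step satisfies

$$
\|\boldsymbol\theta+\boldsymbol\xi-\boldsymbol\theta^\natural\|\le\frac2\mu\big(30\sqrt d\,\omega\mu r+5\omega\mu r\big)\le qr. \tag{7}
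$$

Call the run *locked* if $\|\boldsymbol\theta-\boldsymbol\theta^\natural\|\le r\le r_0$ and $\hat{\mathbf H}$ is either accurate or about to be formed. In a locked run, (7) gives $\|\boldsymbol\xi\|\le(1+q)r$, so every step is accepted. No reset occurs, because $\|\boldsymbol\theta-\mathbf u\|\le r+R_n\le2R_n$. A locked run therefore stays locked.

*Step 4: time to lock.* Let $r'$ be the radius just after the test in epoch $n_0$. Then $\frac B2q^{J(n_0-1)}\le r'\le r_0$.

Suppose the run is not locked after the first Newton step of this epoch. By (7), either the error before that step exceeded $3r'$, or the step was rejected. In the first case the error remains above $r'$. In the second it is at least $\|\boldsymbol\xi\|-qr'>r'$.

Until the next reset, later steps move $\boldsymbol\theta$ by at most $2qr'/(1-q)\le r'/2$ in total, so the error stays above $r'/2$. Since $3R_{n_1}<r'/2$, (6) forces a reset by epoch $n_1$. That reset locks the run. In all cases, the run is locked after the test in epoch $n_1$.

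*Step 5: the output.* On any list, and in the absence of resets, the total future movement from a state $(\boldsymbol\theta,r)$ is at most $2r/(1-q)\le3r$. The projection does not increase the error, and it guarantees $\|\mathbf o-\boldsymbol\theta^\natural\|\le2B$.

For (3) we may therefore assume $k>2b$ and $n=\lfloor k/(2J)\rfloor\ge1$. The first $n$ epochs use correct answers, and later resets are skipped. By (6) the final error is at most $6R_n$, which gives (3).

For (4) we may assume $k>k_0+2b$. The run defining $\mathbf o$ coincides with the correct run for the first $m=\lceil k-b\rceil$ answers, because the correct run has no resets after epoch $n_1\le k/(2J)$. At that point it is locked, and $r\le Bq^{(1-\delta)(m-Jn_1)}$. Since $m>k/2$, all later resets are skipped. The final error is at most $4r$, which gives (4). ∎

**Lemma 2.** *The matrices $\mathbf G_j$ can be chosen so that the following holds for every pattern of errors. If $C_k$ sums are corrupted in the first $k$ stages, then every $\mathcal S_{i,k}$ satisfies the hypothesis of Lemma 1 with*

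$$
b=\frac{8C_k}{\delta K}. \tag{8}
$$

*Proof.* Choose the matrices independently and uniformly. If $\mathbf m_1\ne\mathbf 0$, the encoding of $(\mathbf m_1,\dots,\mathbf m_k)$ is uniform on $\mathbb F_p^{Kk}$, because block $j$ contains the fresh term $\mathbf G_{j-1}\mathbf m_1$. The probability that some such encoding has weight at most $\delta Kk$, for some $k$, is at most

$$
\sum_{k\ge1}p^{(1-2\delta)Kk}\,2^{Kk}p^{-(1-\delta)Kk}\le\sum_{k\ge1}4^{-k}<1 .
$$

Fix matrices for which this does not happen.

Suppose a sequence decoded after stage $k'$ first differs from the true sequence of message sums at position $j$. By linearity and time invariance, the two encodings differ in more than $\delta K(k'-j+1)$ places, all in stages $j,\dots,k'$. At least half of those places are corrupted.

Put $\beta=2C_k/(\delta K)$. Two facts follow.

- (i) Every sequence decoded after stage $k$ is correct except in a suffix of length at most $\beta$.
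- (ii) At most $\beta$ of the first $k$ stages end with a wrong decoding at some device.

To see (ii), take the last such stage $k'$ and its interval $[j,k']$. Then take the last such stage before $j$, and continue. The resulting intervals are disjoint and cover all such stages. Each interval contains at least $\delta K/2$ corruptions per stage on average.

Let $\mathcal S_k$ be the stack of the true message sums. Call stage $j$ *synchronized* if $\mathcal S_{i,j-1}=\mathcal S_{j-1}$ for all $i$. By (ii), at most $\beta$ of the first $k$ stages are unsynchronized.

Call an entry of a true stack *sound* if its label is a synchronized stage. The part of a true stack below the entry labeled $j$ is $\mathcal S_{j-1}$. By induction on height, a prefix of sound entries consists of the correct answers of Algorithm 1.

Let $\Phi_j$ be the length of the longest sound prefix of $\mathcal S_j$, minus the number of entries above that prefix. In a synchronized stage $j$, some flag is raised if and only if $\mathcal S_{j-1}$ has an unsound entry. Such a stage either removes an entry above the sound prefix or extends an entirely sound stack by a sound entry. In both cases $\Phi$ increases by one. In any other stage $\Phi$ decreases by at most one. Hence $\Phi_j\ge j-2\beta$ for $j\le k$.

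By (i), $\mathcal S_{i,k}$ arises from $\mathcal S_{k-b'}$ by $b'\le\beta$ stack operations. Its correct prefix therefore has length at least $\Phi_{k-b'}-b'\ge k-4\beta$. ∎

We now complete the proof of Theorem 1.

*Parameters.* Put

$$
\delta=\frac1{7\Gamma},\qquad s'=\frac s{512\lambda},\qquad \nu=\Big\lceil\frac{256}{s'}\Big\rceil,\qquad A=\sqrt{\nu s'},
$$

$$
K=\frac{d(D+M)}\delta,\qquad w=\lceil\delta^{-1}\log(560NKJ)\rceil .
$$

Then $A\ge16$ and $2\log A\le\Gamma$. By Bertrand's postulate, choose a prime $p\in[A^\ell,2A^\ell]$. It satisfies $p\ge2N$ and $p^\delta\ge8$.

A stage needs at most $M+2(K+D)w\nu$ iterations. We allot it $T=2(1+\delta)Kw\nu$ iterations.

Let $U=2Kw\log A$. We have $A^\ell/(2N)\le\lfloor p/N\rfloor\le A^\ell$ and $\delta U\ge K\log(2N)+\log(560Nd\kappa)$. Therefore

$$
(1-4\delta)U\le\log(1/q)\le U. \tag{9}
$$

In particular, $q\le1/5$.

*The packet code.* For uniform $\mathbf c$ and $\alpha\ne0$, the point $\phi(\alpha)$ is uniform on the grid of spacing $1/p$ in the torus. Surround each grid point by a cube of side $1/p$. A ball of radius $\zeta\sqrt\ell$ has volume at most $(2\pi e\zeta^2)^{\ell/2}$. Comparing volumes gives, for every point $\mathbf z$,

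$$
\Pr\big(\operatorname{dist}(\phi(\alpha),\mathbf z)\le\zeta\sqrt\ell\big)\le\Big(\sqrt{2\pi e}\,\big(\zeta+\tfrac1{2p}\big)\Big)^{\ell}. \tag{10}
$$

Take $\mathbf z=\mathbf 0$ and $\zeta=1/(8A)$. Since $p\ge16A$, the sum of (10) over $\alpha\ne0$ is at most $2(0.65)^\ell<1$. We can thus fix $\mathbf c$ whose code has minimum distance greater than $\sqrt\ell/(8A)$.

A reception is then correct unless its noise has norm greater than $\sqrt\ell/(16A)$. The noise variance is $1/(2048\lambda A^2)$, so by the Chernoff bound this event has probability

$$
\Pr(\chi^2_\ell>8\lambda\ell)\le2^{\ell/2}e^{-2\lambda\ell}\le e^{-2\lambda dw}.
$$

Different sums use disjoint noise samples. Hence $C_k$ is at most a sum of $Kk$ independent indicators, each of mean at most $2Ne^{-2\lambda dw}$.

By (8) and (9),

$$
q^{-4b}\le\exp(64wC_k\delta^{-1}\log A)\le\exp(\lambda dwC_k).
$$

It follows that

$$
\mathbb E\,q^{-4b}\le(1+2Ne^{-\lambda dw})^{Kk}\le e^{k/(6J)}. \tag{11}
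$$

*Part (a).* Let $k=\lfloor t/T\rfloor$. Smoothness bounds the gap by $\frac L2\|\boldsymbol\theta_i^t-\boldsymbol\theta^\natural\|^2$. Since $2^{2b/J}\le q^{-4b}$, (3) and (11) bound its expectation by

$$
72LB^2\,2^{-k/J}e^{k/(6J)}\le72LB^2e^{-k/(2J)}\le73LB^2e^{-t/(2JT)}.
$$

This proves (a) with $\tau_0=2JT$.

*Part (b).* Put $t_0=2k_0T$. For $t<t_0$, the trivial bound $2LB^2$ suffices.

For $t\ge t_0$ we have $k\le2(k-k_0)$, and so $k/(6J)\le2\delta U(k-k_0)$. By (4), (9) and (11), the expected gap is at most

$$
8LB^2\exp\big(-2(1-6\delta)U(k-k_0)\big).
$$

Moreover,

$$
\frac{2(1-6\delta)U}{T}\ge\frac{2(1-7\delta)\log A}{\nu}\ge\frac{\log(\nu s')-1}{\nu}\ge\log\Big(1+\frac{s'}{128}\Big)=\log\frac1\rho .
$$

For the last inequality, if $\nu=1$ then $s'\ge256$ and $s'/e\ge1+s'/128$. If $\nu\ge2$, then $\nu\le512/s'$ and the numerator exceeds 4. Since $T(k-k_0)\ge t-t_0$, the bound in (b) follows.

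Finally, $U\le\Gamma T$ gives $t_0=O(n_0\Gamma\tau_0^2)$. If the Hessian is $L_2$-Lipschitz, (2) holds with $r_0=\omega\mu/(2L_2)$, and then $n_0=O(U+\log(2+L_2B/\mu))$. ∎

## Appendix B: Proof of Theorem 2

*Part (a).* Apply a scheme that achieves $\rho$ to the losses $f_i(\boldsymbol\theta)=\frac\mu2\|\boldsymbol\theta-B\mathbf a_i/\sqrt d\|^2$. The minimizer is a known multiple of $\sum_i\mathbf a_i$. By dominated convergence over the inputs, this gives averaging schemes with factor $\rho$. Thus $\rho_{\rm av}\le\rho^\star$, and both are below one by Theorem 1.

Conversely, let $\rho_{\rm av}<\rho_1<\rho<1$ and fix $\delta$. Take an averaging scheme with a large duration $\tau$, accuracy $\epsilon=\rho_1^{\tau/2}$, and failure probability at most $\delta^2/32$. Choose a prime $p\in[1/(6\epsilon),1/(3\epsilon)]$.

One run of this scheme adds vectors $\boldsymbol\alpha_i\in\mathbb F_p^d$. The devices use the inputs $(\boldsymbol\alpha_i/p+\mathbf V_i)\bmod1$, where the $\mathbf V_i$ are fresh shared uniform vectors. Each device subtracts $\sum_i\mathbf V_i$ from its estimate and rounds to the grid of spacing $1/p$, modulo 1. If the run succeeds, this yields $\sum_i\boldsymbol\alpha_i$. Given the past, the inputs are independent and uniform. Hence the power constraint holds, and the failures of successive runs are i.i.d.

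Use $1/\delta$ such runs for step 3 of Algorithm 2, so that $K=d/\delta$ and $T=\tau/\delta+M$. Lemmas 1 and 2 do not depend on how the sums are computed. By the strong law of large numbers and (8), almost surely $2b\le\delta k$ for all large $k$. Then (4) gives, almost surely,

$$
\liminf_{t\to\infty}-\frac1t\log\big(F(\boldsymbol\theta_i^t)-F(\boldsymbol\theta^\natural)\big)\ge\frac{2(1-\delta)^2\log(1/q)}{T}.
$$

As $\tau\to\infty$, we have $\log(1/q)=(\delta^{-1}-3)\log(1/\epsilon)-O(1)$. The right side therefore tends to $(1-\delta)^2(1-3\delta)\log(1/\rho_1)$. For small $\delta$ and large $\tau$ it exceeds $\log(1/\rho)$.

*Part (b).* By (a), it suffices to bound $\rho_{\rm av}$, and we may assume $6s>\pi e$. Use the transmission of Section II-C with $\nu=1$. Add to each codeword a shared uniform dither modulo 1, which the receiver removes. The entries now have mean square $1/12$, so the amplitude can be multiplied by $\sqrt3$. The noise variance becomes $1/(12s)$.

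Fix $A>1$ with $A^2<6s/(\pi e)$. Choose $\zeta^2>1/(12s)$ with $2\pi e\zeta^2A^2<1$, and a prime $p\in[A^\ell,2A^\ell]$. A reception with noise $\mathbf z$ is correct if $\|\mathbf z\|\le\zeta\sqrt\ell$ and no nonzero codeword lies within $\zeta\sqrt\ell$ of $\mathbf z$. By the law of large numbers and (10), the probability that this fails, averaged over $\mathbf c$, tends to zero as $w\to\infty$. So it tends to zero for some choice of $\mathbf c$.

Fix $m$, and add the first $m$ digits in base $\lfloor p/N\rfloor$ of every input coordinate. This uses $K=dm$ sums and $\tau=2(K+D)w$ iterations. With probability tending to one, the error is at most

$$
N\sqrt d\,\lfloor p/N\rfloor^{-m}=O(A^{-2Kw}).
$$

Hence $\rho_{\rm av}\le A^{-2K/(K+D)}$. Now let $m\to\infty$ and $A^2\to6s/(\pi e)$.

On the complete graph, every device receives the sum of the others directly. Then $\tau=Kw$, which gives $\rho_{\rm av}\le A^{-4}$.

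*Part (c).* Consider averaging schemes with factor $\rho<1$. Put $\epsilon=\rho^{\tau/2}$ and $R=d\log(1/\epsilon)$. Let $[\mathbf X]$ denote the grid cube of side $\epsilon$ that contains $\mathbf X$. We use two standard estimates.

First, let $\mathbf X\in[0,N]^d$ have density at most one and be independent of side information $\Omega$. Then $R\le H([\mathbf X])\le R+O(1)$. Suppose a function of $(Y,\Omega)$ is within $\epsilon$ of $\mathbf X$ with probability tending to one. A ball of radius $\epsilon$ meets at most $3^d$ cubes, so Fano's inequality gives

$$
I([\mathbf X];Y\mid\Omega)\ge R-o(R). \tag{12}
$$

Second, let $Y$ be everything received by device $i$, and let $h_0=d\tau\log(\pi e\sigma^2)$ be the entropy of its noise. The received signal energy per block is at most $|\mathcal N_i|^2\gamma^2P$ in expectation. The Gaussian maximum entropy bound gives

$$
h(Y\mid\Omega)\le h_0+d\tau\log(1+|\mathcal N_i|^2s). \tag{13}
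$$

For the first claim, take $\mathbf X=\sum_{j\ne i}\mathbf a_j$, and let $\Omega$ consist of $\mathbf a_i$ and the shared randomness. Since $h(Y\mid[\mathbf X],\Omega)\ge h_0$, (12) and (13) give $R-o(R)\le d\tau\log(1+|\mathcal N_i|^2s)$, as required.

For the second claim, let $\mathbf a=(\mathbf a_1,\dots,\mathbf a_n)$ be the inputs of the $n$ leaves. Let $Y_j$ be everything received by the neighbor of leaf $j$, and let $Y=(Y_1,\dots,Y_n)$. Let $\Omega$ contain the other inputs, the shared randomness, and the noise at the hub and the leaves.

Given $\Omega$, the signals of the hub are functions of the past of $Y$. The signals of leaf $j$ are functions of $\mathbf a_j$ and the past of $Y_j$. The likelihood of $Y$ is thus a product of factors, each involving a single $\mathbf a_j$. Consequently the $\mathbf a_j$ remain independent given $(Y,\Omega)$.

From $Y$, $\Omega$ and the other leaf inputs $\mathbf a_{-j}$, one can estimate $\mathbf a_j$ within $\epsilon$. By (12),

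$$
I(\mathbf a;Y\mid\Omega)\ge\sum_jI(\mathbf a_j;Y\mid\Omega)=\sum_jI(\mathbf a_j;Y,\mathbf a_{-j}\mid\Omega)\ge nR-o(R).
$$

On the other hand, each $Y_j$ allows $\sum_{j'}\mathbf a_{j'}$ to be estimated. With $S=[\sum_{j'}\mathbf a_{j'}]$, (12) and (13) give

$$
\begin{aligned}
I(\mathbf a;Y\mid\Omega)&=h(Y\mid\Omega)-nh_0\\
&\le H(S)+\sum_j\big(h(Y_j\mid\Omega)-I(S;Y_j\mid\Omega)-h_0\big)\\
&\le R+nd\tau\log(1+4s)-nR+o(R).
\end{aligned}
$$

Together these give $(2n-1)R\le nd\tau\log(1+4s)+o(R)$. Substituting $R=\frac{d\tau}2\log(1/\rho)$ and letting $\tau\to\infty$ proves the claim. ∎

## Appendix C: Proof of Theorem 3

*The losses.* Consider an infinite tree in which every node has $8\chi$ children and an independent uniform pointer to one of them. Device 1 holds the pointers at even depths, and device $N$ holds those at odd depths. Following the pointers from the root gives the *true path*.

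We assign a square to each node, starting with $[0,1]^2$ at the root. Associate the rising diagonal of a square with device 1 and the falling diagonal with device $N$. Put $\epsilon=1/(64N\chi)$. At a node held by one device, place the child squares along the other device's diagonal. They have relative side $\epsilon$, their horizontal projections are separated by relative gaps $\epsilon$, and they lie in the central square of relative side $1/(4N)$.

Each end device draws a curve that joins the ends of its own diagonal in every square it visits. At its own nodes, the curve visits only the child selected by the pointer. At the other nodes, it visits all children. Outside the children it consists of straight segments.

The finite-depth curves converge uniformly to an increasing function $g_1$ and a decreasing function $g_N$. Extend them to $\mathbb R$ with slopes $1$ and $-1$. Each function depends only on its owner's pointers. The difference quotients of $g_1$ and $-g_N$ lie in $[1-1/N,1+1/N]$, and the two curves cross at the limit point of the true path.

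Define the losses by

$$
f_1'(\theta)=\theta+\tfrac N2\big(g_1(\theta)-\theta\big),\qquad f_N'(\theta)=\theta-\tfrac N2\big(g_N(\theta)+\theta\big),
$$

and $f_i'(\theta)=\theta$ for the other devices. Every $f_i$ is $\frac12$-strongly convex and $\frac32$-smooth. Since $F'=(g_1-g_N)/2$, the minimizer $\theta^\natural\in[0,1]$ is the abscissa of the crossing.

*Reduction to two parties.* Make public the shared randomness and the noise at all devices except 2 and $N-1$. Divide time into rounds of $N-3$ iterations. Regard what device 2 receives in a round as a public message from device 1. Likewise, regard what device $N-1$ receives as a public message from device $N$.

Signals advance one hop per iteration, so neither message depends on the other message of the same round. We may publish them one after the other. The likelihood of each involves only its sender's pointers and earlier public information. As in (13), each carries at most $(N-3)\log(1+4s)\le\chi$ nats of conditional mutual information. At the end of a round, the model of device 2 is a function of the public information.

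After each message we also reveal some further pointers on the true path, by a public stopping rule given below. The two sets of pointers remain independent given all public information.

Call the first node on the true path with an unrevealed pointer the *current node*. Let $x_1$ be the relative entropy, with respect to the prior, of the posterior law of device 1's pointers in the subtree of the current node. Define $x_N$ likewise. A message raises the expected value for its sender by at most $\chi$, and it leaves the other value unchanged.

*Revealing one pointer.* Suppose the current pointer belongs to device $N$; the other case is symmetric. Let $\pi$ be its posterior law, let $\pi_*=\max_j\pi_j$, and let $\mathrm{KL}(\pi)$ be its relative entropy to the uniform law. Primes denote values after the pointer is revealed. Then

$$
\mathbb E x_N'\le x_N-\mathrm{KL}(\pi),\qquad x_1'\le x_1,\qquad\mathbb E x_1'\le\pi_*x_1 . \tag{14}
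$$

The first inequality is the chain rule. The others hold because the pointer is independent of device 1's pointers, whose relative entropies in the child subtrees sum to at most $x_1$.

Every term of $\mathrm{KL}(\pi)=\sum_j[\pi_j\log(8\chi\pi_j)-\pi_j+\frac1{8\chi}]$ is nonnegative. Hence $\mathrm{KL}(\pi)\ge\pi_*(\log(8\chi\pi_*)-1)$. Since $\chi\ge5$, this gives

$$
\mathrm{KL}(\pi)\le\tfrac1\chi\ \Rightarrow\ \pi_*\le\tfrac1\chi,\qquad\qquad \pi_*>\tfrac12\ \Rightarrow\ \mathrm{KL}(\pi)\ge\log2. \tag{15}
$$

Let $\psi_a(x)=x+\log(1+ax)$. For all $a,a'\ge0$, Jensen's inequality and (14) give

$$
\mathbb E[\psi_a(x_1')+\psi_{a'}(x_N')]\le\psi_{a/2}(x_1)+\psi_{a'}(x_N). \tag{16}
$$

Indeed, if $\pi_*\le1/2$, use $\psi_a(x_1/2)\le\psi_{a/2}(x_1)$. Otherwise the second term falls by at least $\log2$ by (15), while $\psi_a\le\psi_{a/2}+\log2$.

Put $\Psi=\psi_\chi(x_1)+\psi_\chi(x_N)$. By (16) and its symmetric version, the expectation of $\Psi$ after revealing two consecutive pointers is at most $\psi_{\chi/2}(x_1)+\psi_{\chi/2}(x_N)$. If $\max(x_1,x_N)>1/\chi$, this is at most $\Psi-\log(4/3)$.

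*The stopping rule.* After each message, reveal one pair of pointers. Then continue to reveal pairs until $\max(x_1,x_N)\le1/\chi$. This condition also holds initially, so it holds before every message.

After a message, the sender's value has expectation at most $\chi+1/\chi$. The other device's value is still at most $1/\chi$ when its pointer in the first pair is revealed. By (15), that pointer has $\pi_*\le1/\chi$. By (14), both values have expectation at most 2 after the first pair, and so $\mathbb E\Psi\le4+2\log(1+2\chi)$.

Each further pair lowers the nonnegative quantity $\Psi$ by at least $\log(4/3)$ in conditional expectation. The expected number of pointers revealed per message is therefore $O(\log\chi)$.

*Conclusion.* After $m$ rounds, the depth $h$ of the current node satisfies $\mathbb Eh\le C_1m\log\chi$ for an absolute constant $C_1$. By Markov's inequality, $h\le2C_1m\log\chi$ with probability at least $1/2$.

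The model of device 2 is at distance less than $\epsilon^{h+1}/2$ from the horizontal projection of at most one child square. Given the public information, the true path enters that child with probability at most $1/\chi$, by (15). Hence, for every $m$, with probability at least $2/5$,

$$
|\theta_2^{\,m(N-3)}-\theta^\natural|\ge\tfrac12\,\epsilon^{\,2C_1m\log\chi+1}.
$$

If the scheme achieves $\rho$, strong convexity and dominated convergence show that the squared error is at most $\rho^{m(N-3)}$ with probability tending to one. Therefore

$$
(N-3)\log(1/\rho)\le4C_1\log\chi\,\log(64N\chi).
$$

Since $5\le N\le\chi$, the theorem follows. ∎
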